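# The accuracy of the parametric bootstrap for matched pairs with missingness in a single arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paired data with missing values in one arm can be analysed by the three bootstrap tests of Amro, Pauly and Ramosaj. These tests are known to be asymptotically correct, but without a rate, and classical higher order theory excludes scores, counts and rounded measurements. We prove that their type-I error differs from the nominal level by $O(n^{-3/4}(\log n)^{3/2})$, with no smoothness, symmetry or lattice assumption. We only need a finite moment of order $7/2$ and a law that is not carried by a conic of a special form. Neither $3/4$ nor $7/2$ can be improved. For quadratic forms that are not studentized, the exponent $3/4$ is a conjecture which contains the Gauss circle problem.

## 1. Introduction

In many paired studies one measurement is available for every subject and the other only for some of them. Permutation and combination tests for incomplete pairs [2, 3] require missing values in both arms. For a single arm, Amro, Pauly and Ramosaj [1] proposed a Wald-type statistic (WTS), an ANOVA-type statistic (ATS) and a modified ANOVA-type statistic (MATS), with critical values from a Gaussian parametric bootstrap. Their main result, Theorem 4.1 of [1], says that the bootstrap distribution and the null distribution merge in probability. Baumeister, Pauly and Smaga [6] recently extended this to functional data. Neither paper gives a rate.

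General theory leaves a gap here. Berry–Esseen bounds for nonlinear statistics [20, 22] stop at the order $n^{-1/2}$. Edgeworth expansions [8, 14, 19] go further, but under Cramér's condition, which fails for discrete data. Without that condition, even the exact rate for a *fixed* quadratic form of a bivariate mean is unknown. Esseen [11] proved $n^{-2/3}$, and $n^{-3/4}$ is conjectured up to logarithms; see [16].

This paper has two aims. First, we show that the tests of [1], without any modification, attain the exponent $3/4$ uniformly over large nonparametric classes. Second, we show that this exponent and our moment condition are optimal. The gain comes from the studentization, which makes the acceptance ellipse fluctuate.

Section 2 describes the model. Section 3 bounds the error of the limit approximation, and Section 4 contains the main results on the bootstrap. Section 5 relates them to the literature. All proofs are given in the supplement.

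## 2. Statistical Model and Hypotheses

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. vectors in $\mathbb R^2$ with mean $\mu$ and covariance matrix $\Gamma>0$. The first $n_c$ pairs are complete. Of the other $n_u=n-n_c$ pairs only the first component is seen. As in [1], values are missing completely at random, the sample sizes are fixed, and we test $H_0:\mu_1=\mu_2$.

Put $\mathbf Y_j=\mathbf X_j-\mu$, and let $Y=(Y_1,Y_2)^\top$ have the same law. We fix $K\ge2$ and assume the following throughout.

**Assumption 1.** $1/K\le n_u/n_c\le K$.

The fastest rate needs one algebraic condition.

**Condition (C).** There are no symmetric matrix $B$ and number $b$ such that $Y^\top BY+b(Y_1-Y_2)=1$ almost surely.

This holds whenever the support is not contained in a conic. It also holds for binary pairs with four positive cell probabilities and a common success probability other than $1/2$.

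To obtain uniform statements, let $\mathcal P_K$ be the class of centred laws with
$$E|Y|^2\le K,\qquad \operatorname{Cov}\big(Y\,\big|\,|Y|\le K\big)\ge I/K .$$
Let $\mathcal P_K^+\subset\mathcal P_K$ consist of the laws for which some function $\eta$ with $|\eta(y)|\le K\,1\{|y|\le K\}$ satisfies
$$E\eta(Y)=0,\qquad E[\eta(Y)(Y_1-Y_2)]=0,\qquad E[\eta(Y)YY^\top]=\Gamma. \tag{1}$$
Tails enter through
$$L_n=E\big[|Y|^2\min(1,|Y|^2/n)\big],\qquad \delta_n=L_n+n^{-3/4},\qquad \Delta_n=\delta_n\log^2(e+1/\delta_n).$$
Below, $n\ge n_0$. Unless stated otherwise, the positive constants $n_0,c,C$ depend only on $K$, the statistic and the nominal level.

**Proposition 2.1.** *Every centred law with $\Gamma>0$ lies in $\mathcal P_K$ for all large $K$, and in $\mathcal P_K^+$ if (C) holds. For each such law, $L_n\to0$. On $\mathcal P_K$ we have $c/n\le L_n\le n^{1-p/2}E|Y|^p$ for $2\le p\le4$.*

## 3. Statistics and Asymptotics

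Let superscripts $(c)$ and $(i)$ mark means over the complete and the incomplete pairs. The tests are based on
$$Z=\sqrt n\,\big(\bar X_1^{(c)}-\bar X_2^{(c)},\ \bar X_1^{(i)}-\bar X_2^{(c)}\big)^\top,$$
whose covariance matrix is
$$V(\Gamma)=\frac n{n_c}\begin{pmatrix}\Gamma_{11}-2\Gamma_{12}+\Gamma_{22}&\Gamma_{22}-\Gamma_{12}\\ \Gamma_{22}-\Gamma_{12}&\Gamma_{22}\end{pmatrix}+\frac n{n_u}\begin{pmatrix}0&0\\0&\Gamma_{11}\end{pmatrix}.$$
The estimator $\hat\Gamma$ of [1] combines the sample variance of all $n$ first components with the second sample variance and the sample correlation of the complete pairs. The statistics $T_W$, $T_A$ and $T_M$ have the form
$$T=Z^\top\Omega(\hat\Gamma)^{-1}Z$$
with $\Omega=V$, $\Omega=\operatorname{tr}(V)I$ and $\Omega=\operatorname{diag}(V)$, respectively. Conventions for a singular or undefined $\hat\Gamma$ play no role.

More generally, call $\Omega$ *admissible* if it maps positive definite matrices to positive definite matrices, is smooth in $(\Gamma,n_c/n)$, and satisfies $\Omega(\lambda\Gamma)=\lambda\Omega(\Gamma)$ for $\lambda>0$. Let $F_\Gamma$ be the distribution function of $N^\top\Omega(\Gamma)^{-1}N$, where $N\sim N(0,V(\Gamma))$. For the WTS this is the $\chi^2_2$ distribution function.

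**Theorem 3.1.** *Let $\Omega$ be admissible and let $H_0$ hold. For $n^{-1/2}\le r\le\log n$,*
$$|P(T\le r^2)-F_\Gamma(r^2)|\le C(1+r)^4L_n+C\begin{cases}n^{-2/3}&\text{(i) on }\mathcal P_K,\\ (1+r)\,n^{-3/4}(\log n)^{3/2}&\text{(ii) on }\mathcal P_K^+,\\ n^{-7/9}&\text{(iii) for normal laws in }\mathcal P_K.\end{cases}$$
*Moreover, $\sup_x|P(T\le x)-F_\Gamma(x)|$ is at most $C(\Delta_n+n^{-2/3})$, $C\Delta_n$ and $Cn^{-7/9}$ in these three cases.*

The essential case is (ii). Case (iii) is not sharp and serves only to handle the bootstrap sample.

## 4. Parametric Bootstrapping

Given the data $\mathbf X$, draw $n$ independent vectors from $N(0,\hat\Gamma)$, delete $n_u$ second components, and recompute the statistic. Call the result $T^*$, and let $c^*$ be its conditional $(1-\alpha)$-quantile for a fixed $\alpha\in(0,1)$. The test is $\varphi^*=1\{T>c^*\}$. For any $\mu$ and any $\mu_0$ in $H_0$, put
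$$D=\sup_x\big|P_\mu(T^*\le x\mid\mathbf X)-P_{\mu_0}(T\le x)\big|.$$
Theorem 4.1 of [1] states that $D_W$, $D_A$ and $D_M$ tend to zero in probability. Our main result is the following.

**Theorem 4.1.** *For all laws in $\mathcal P_K^+$ and each of the three tests,*
$$|E_{\mu_0}\varphi^*-\alpha|\le C\big\{L_n+n^{-3/4}(\log n)^{3/2}\big\}.$$
*Furthermore, $ED_W\le C\Delta_n$ and $ED_A+ED_M\le CL_n^{1/2}$. On $\mathcal P_K$ the same bounds hold after adding $Cn^{-2/3}$.*

By Proposition 2.1, this contains the theorem of [1] with no further hypothesis. If $E|Y|^{7/2}<\infty$ and (C) holds, it gives
$$E_{\mu_0}\varphi^*=\alpha+O\big(n^{-3/4}(\log n)^{3/2}\big)\quad\text{for all three tests},\qquad ED_W=O\big(n^{-3/4}\log^2n\big).$$
The term $L_n^{1/2}$ for the ATS and MATS comes from estimating their limit laws. It does not appear in the level.

The next two theorems show that both terms in the level bound are needed.

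**Theorem 4.2.** *Let $n_c=n_u$. Suppose that $Y$ and $-Y$ have the same law, with a finite support in $\mathbb Z^2$ that contains $(0,0)$, $(1,0)$ and $(0,1)$. Then (C) holds. For each test and each $\alpha$ there are frequencies $\omega_k>0$ and summable amplitudes $A_k>0$ such that*
$$E_{\mu_0}\varphi^*=\alpha+n^{-3/4}\sum_{k\in\mathbb Z^2\setminus\{0\}}A_k\cos\big(\omega_k\sqrt n+\pi/4\big)+o(n^{-3/4}).$$
*The sequence $n^{3/4}(E_{\mu_0}\varphi^*-\alpha)$ has a positive upper limit and a negative lower limit. Also $\limsup n^{3/4}ED_W>0$.*

**Theorem 4.3.** *Let $n_c=n_u$, $\alpha=0.05$ and $2<p<7/2$. There are $K$, $c>0$ and laws $P_n\in\mathcal P_K^+$ with bounded $p$-th moments such that all three tests satisfy $E_{\mu_0}\varphi^*\le\alpha-cn^{1-p/2}$ under $P_n$ for large $n$.*

## 5. Comparison with existing results

The closest results fall into three groups.

(a) *Fixed quadratic forms.* In dimension $d$, Esseen [11] obtained the rate $n^{-d/(d+1)}$. Bentkus and Götze [7] reached $n^{-1}$ for $d\ge9$, and Götze and Zaitsev [16] for $d\ge5$. For $d=2$, the exponent $3/4$ would settle the Gauss circle problem; see [16], and [9] for recent progress on that problem. Our theorems do not bear on it, because they use the randomness of $\hat\Gamma$.

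(b) *Nonlinear statistics with a $\chi^2_2$ limit.* Assylbekov, Zubov and Ulyanov [4] obtained $n^{-50/73}$, up to logarithms, for power divergence statistics of trinomial data. Puchkin and Ulyanov [21] improve rates by adding external randomization, which changes the test. For studentized forms and arbitrary laws, we know of no earlier bound beyond $n^{-1/2}$.

(c) *Partial smoothing of lattice effects.* Götze and van Zwet [15] found oscillating terms for a self-normalized sum of lattice variables. Babu [5] treated functions of lattice and non-lattice means, and Decrouez and Hall [10] treated sums of lattice means. Theorem 4.2 is in this spirit. Its series is a damped version of the one in Hardy's work on the circle problem [18].

Our proof follows Esseen's Fourier method. It uses the subadditivity of $(1-|\phi|^2)^{1/2}$ for characteristic functions $\phi$, as in Halász [17]. Lemma S.3 is a variant of the bilinear $L^2$ argument of Fourier restriction theory [12]. The new step connects these tools: on the set of frequencies where the characteristic function is large, studentization forces a strictly convex norm to be almost additive. Such a set must be small, whatever the law is.

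## 6. Discussion and outlook

For the Wald-type test, the ANOVA-type test and the test based on the MATS of [13], the exact worst-case exponent of the level error is $3/4$ under (C) and a moment of order $7/2$. Skewness produces no term of order $n^{-1/2}$, although the bootstrap sample is Gaussian.

Some questions remain open. We do not know whether the logarithmic factor is needed, nor whether the exponent $2/3$ can be improved for all laws that violate (C). The constants are not explicit, so the results do not replace the small sample simulations of [1]. Data that are only missing at random are not covered.

## Supplementary Materials

### S.1 Preliminaries

All laws in this subsection lie in $\mathcal P_K$. Hence $P(|Y|\le K)\ge1/2$ and $I/(2K)\le\Gamma\le KI$. The law of $\hat\Gamma$ does not depend on $\mu$, so we assume $H_0$. We write $|\mathcal A|$ for the area of a planar set. A quantity is *negligible* if it is $O(n^{-m})$ for every $m$.

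**Sample moments.** For $j\le n_c$ put
$$w_j(y)=\tfrac n{n_c}(y_1-y_2,\,-y_2),\qquad u_j(y)=\big(\tfrac n{n_c}(y_1,y_2,y_1^2,y_1y_2,y_2^2),\ y_1,\ y_1^2\big).$$
For $j>n_c$ put $w_j(y)=\frac n{n_u}(0,y_1)$ and $u_j(y)=(0,0,0,0,0,y_1,y_1^2)$. Then $Z=n^{-1/2}\sum_jw_j(\mathbf Y_j)$. With $\hat\theta=n^{-1}\sum_ju_j(\mathbf Y_j)\in\mathbb R^7$ we have $\hat\Gamma=G(\hat\theta)$, where
$$G_{11}=\tfrac n{n-1}(\theta_7-\theta_6^2),\qquad G_{22}=\tfrac{n_c}{n_c-1}(\theta_5-\theta_2^2),\qquad G_{12}=\frac{(G_{11}G_{22})^{1/2}(\theta_4-\theta_1\theta_2)}{\{(\theta_3-\theta_1^2)(\theta_5-\theta_2^2)\}^{1/2}}.$$

Let $\theta_0=E\hat\theta$, so that $G(\theta_0)=\Gamma+O(1/n)$. Let $\mathcal B$ be the ball of radius $3d$ around $\theta_0$, for a small constant $d\le1$. On $\mathcal B$, the matrices $G(\theta)$ and $\Omega_\theta=\Omega(G(\theta))$ are uniformly positive definite, and their derivatives of each order are uniformly bounded. Put
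$$g_\theta(t)=(t^\top\Omega_\theta t)^{1/2}.$$

On $\mathcal P_K^+$ define $\xi=n^{-1}\sum_jE[\eta(Y)u_j(Y)]$. By (1), $|\xi|\le C$ and
$$\sum_jE[\eta(Y)w_j(Y)]=0,\qquad \xi=\theta_0+E[\eta(Y)Y_1]\,(1,1,0,0,0,1,0). \tag{S1}$$
At $\theta_0$, the partial derivatives of $G$ in coordinates $1,2,6$ vanish. On the subspace where these coordinates are zero, $G$ is homogeneous of degree one. Euler's identity therefore gives
$$\xi\cdot\nabla_\theta g_\theta(t)=\tfrac12g_\theta(t)\quad\text{at }\theta=\theta_0. \tag{S2}$$

**Conditioning.** Let $J=\{j:|\mathbf Y_j|\le K\}$, and let $\mathcal F$ be generated by $J$ and $(\mathbf Y_j)_{j\notin J}$. Given $\mathcal F$, the $\mathbf Y_j$ with $j\in J$ are i.i.d. with the law of $Y$ given $|Y|\le K$. We denote expectation under this law by $E'$. Put
$$\tilde\theta=E[\hat\theta\mid\mathcal F],\qquad U=\sqrt n(\hat\theta-\tilde\theta),\qquad \Phi(t,s)=E[e^{i(t\cdot Z+s\cdot U)}\mid\mathcal F].$$
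Given $\mathcal F$, the vector $\sqrt n\,U$ is a sum of at most $n$ independent, centred and bounded vectors. Let $\mathcal E$ be the event that $J$ contains at least a quarter of the complete pairs and a quarter of the incomplete ones. Finally, let $\Psi(x)=\min(|x|,|x|^2)$.

**Lemma S.1.** *We have $E\Psi(\hat\theta-\theta_0)+E\Psi(\tilde\theta-\theta_0)\le CL_n$ and $E[(1+|\hat\theta-\theta_0|)1_{\mathcal E^c}]\le Ce^{-cn}$.*

*Proof.* Split each $u_j(\mathbf Y_j)$ according to whether $|\mathbf Y_j|^2\le n$, and centre both parts. This gives $\hat\theta-\theta_0=x'+x''$ with $E|x'|^2+E|x''|\le CL_n$. The same bound holds for the conditional expectations of $x'$ and $x''$. Now use $\Psi(x'+x'')\le4(|x'|^2+|x''|)$.

By Hoeffding's inequality, for each $j$ the event $\mathcal E^c$ is contained in an event of probability at most $Ce^{-cn}$ that is independent of $\mathbf Y_j$. This gives the second claim. ∎

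For $t\in\mathbb R^2$ and $s\in\mathbb R^7$ define
$$\|(t,s)\|^2=\sum_{j=1}^n\Big(1-\big|E'\exp\{in^{-1/2}(t\cdot w_j(Y)+s\cdot u_j(Y))\}\big|^2\Big).$$

**Lemma S.2.** *The function $\|\cdot\|$ is even and subadditive, and $\|(0,s)\|\le C|s|$. On $\mathcal E$ we have $|\Phi(t,s)|\le\exp(-\|(t,s)\|^2/8)$. There is a constant $c_0>0$ such that, for $|t|,|s|\le c_0\sqrt n$,*
$$\|(t,0)\|\ge c|t|,\qquad\text{and on }\mathcal P_K^+\text{ also}\qquad |s\cdot\xi|\le C\|(t,s)\|. \tag{S3}$$

*Proof.* The $j$-th summand equals $2E\sin^2(x_j/2)$, where $x_j$ is the difference of two independent copies of $n^{-1/2}(t\cdot w_j+s\cdot u_j)$ under $E'$. The first claims follow from $|\sin(x+y)|\le|\sin x|+|\sin y|$, Minkowski's inequality and $|\sin x|\le|x|$. The summands are constant within each of the two groups. So the bound on $\Phi$ follows from $x\le e^{-(1-x^2)/2}$.

For small $c_0$ we have $|x_j|\le\pi$, and hence
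$$\|(t,s)\|^2\ge\frac cn\sum_j\operatorname{Var}'(t\cdot w_j+s\cdot u_j).$$
The complete pairs give the first part of (S3). By (S1),
$$s\cdot\xi=n^{-1}\sum_jE[\eta\,(t\cdot w_j+s\cdot u_j)].$$
Since $\eta$ is centred, bounded and zero outside $\{|y|\le K\}$, the Cauchy–Schwarz inequality gives the second part. ∎

**Lemma S.3.** *Let $H:\mathbb R^2\to\mathbb R$ be positively homogeneous of degree one and $C^2$ away from $0$. Suppose that*
$$\frac{d^2}{dy^2}H(e_1+ye_2)\ge\gamma>0\quad\text{for }|y|\le1\text{ and all orthonormal }e_1,e_2. \tag{S4}$$
*Let $\mathcal A\subset\{|a|\le R\}$ be measurable. Suppose that $|H(a)+H(b)-H(a')-H(b')|\le\Lambda$ whenever $a,b,a',b'\in\mathcal A$ and $a+b=a'+b'$. Then*
$$|\mathcal A|^2\le C_\gamma R^3\Lambda\log(e+R/\Lambda).$$

*Proof.* Some sector of opening $\pi/4$ contains an eighth of the area of $\mathcal A$, and some ray bisects this part. Rotate this ray to the positive first axis. Then the sets $\mathcal A_\pm=\mathcal A\cap\{0\le\pm a_2\le a_1\}$ both have area at least $|\mathcal A|/16$, and
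$$|\mathcal A_+||\mathcal A_-|=\iint1\{a\in\mathcal A_+,\ v-a\in\mathcal A_-\}\,da\,dv .$$

Fix $v$ and $a_1$, and put $b=v-a$. We may assume $0<a_1,b_1\le R$. The values $a_2$ with $0\le a_2\le a_1$ and $0\le-b_2\le b_1$ form an interval of length at most $R$. On this interval, with $\bar H(y)=H(1,y)$,
$$\frac{\partial}{\partial a_2}\{H(a)+H(v-a)\}=\bar H'\Big(\frac{a_2}{a_1}\Big)-\bar H'\Big(\frac{b_2}{b_1}\Big)\ge\gamma\,\frac{a_2+|b_2|}R\ge\frac{\gamma|v_2|}R .$$
Where the integrand is nonzero, $H(a)+H(v-a)$ varies by at most $\Lambda$. So the integral over $a_2$ is at most $R\min\{1,\Lambda/(\gamma|v_2|)\}$. Now integrate over $0<a_1\le R$, $0<v_1\le2R$ and $|v_2|\le R$. ∎

We also use the following form of Hankel's expansion of the Bessel function $J_1$ [23, §7.2]. There is a smooth function $a_0$ on $[0,\infty)$ such that
$$\frac{J_1(x)}x=2\operatorname{Re}\{a_0(x)e^{ix}\},\qquad|a_0^{(m)}(x)|\le C_m(1+x)^{-3/2-m}\quad(m\ge0), \tag{S5}$$
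and $x^{3/2}a_0(x)\to(2\pi)^{-1/2}e^{-3\pi i/4}$ as $x\to\infty$.

### S.2 Proofs

***Proof of Proposition 2.1.*** The conditional covariance tends to $\Gamma$ as $K\to\infty$, which gives the claim on $\mathcal P_K$.

Consider the linear map sending a bounded function $\eta$ with bounded support to the three expectations in (1). A triple $(a,b,B)$ is orthogonal to its range exactly when $a+b(Y_1-Y_2)+Y^\top BY=0$ almost surely. Under (C) this forces $a=0$, and taking expectations gives $\operatorname{tr}(B\Gamma)=0$. Hence $(0,0,\Gamma)$ lies in the range.

Dominated convergence gives $L_n\to0$. The upper bound follows from $\min(1,x)\le x^{p/2-1}$. For $n\ge K^2$ we have $nL_n\ge E[|Y|^4;|Y|\le K]\ge c$. ∎

***Proof of Theorem 3.1.*** Put $\ell=n^{1/20}$ and $V=V(\Gamma)$. Let $\varepsilon=(1+r)n^{-2/3}$ in case (i), and $\varepsilon=n^{-7/9}$ otherwise.

*Step 1: smoothing.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $|\theta-\theta_0|\le d$ and to $0$ for $|\theta-\theta_0|\ge2d$. Let $\psi$ be a smooth even probability density supported in the unit disc, with characteristic function $\hat\psi$. Define
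$$f_t(\theta)=\chi(\theta)\int_{z^\top\Omega_\theta^{-1}z\le r^2}e^{-it\cdot z}dz=2\pi r^2\chi(\theta)\sqrt{\det\Omega_\theta}\;\frac{J_1(rg_\theta(t))}{rg_\theta(t)}$$
and
$$S(r)=\frac1{4\pi^2}\int\hat\psi(\varepsilon t)\,E[f_t(\hat\theta)e^{it\cdot Z}]\,dt,\qquad S_0(r)=\frac1{4\pi^2}\int\hat\psi(\varepsilon t)f_t(\theta_0)e^{-t^\top Vt/2}dt .$$

By Fourier inversion, $S(r)$ is the expectation of $\chi(\hat\theta)$ times the indicator of the ellipse at $Z$ plus an independent perturbation of length at most $\varepsilon$. By Lemma S.1,
$$S(r-C\varepsilon)\le P(T\le r^2)\le S(r+C\varepsilon)+CL_n. \tag{S6}$$
The density of $(N^\top\Omega(\Gamma)^{-1}N)^{1/2}$ at $r$ is at most $Cre^{-cr^2}$. Thus
$$S_0(r\pm C\varepsilon)=F_\Gamma(r^2)+O\big(\varepsilon/(1+r)+1/n\big). \tag{S7}$$
Since $C\varepsilon\le r/2$, it remains to bound $S-S_0$, and we again write $r$ for its argument. The frequencies $|t|>n^{4/5}$ are negligible in $S$, because $\hat\psi$ decays rapidly. The frequencies $|t|>\ell$ are negligible in $S_0$.

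*Step 2: frequencies $|t|\le\ell$.* Only real parts matter, since $f_t$ and $\hat\psi$ are real. The derivatives of $f_t$ of order at most two are bounded by $B_t=C(1+r)^4(1+|t|)^2$. Hence
$$f_t(\theta)=f_t(\theta_0)+\nabla f_t(\theta_0)\cdot(\theta-\theta_0)+Q(\theta),$$
where $|Q|\le CB_t\Psi(\theta-\theta_0)$ and $|\nabla Q|\le CB_t\Psi(\theta-\theta_0)^{1/2}$. We treat the three terms in turn, absorbing powers of $|t|$ into $e^{-c|t|^2}$.

Let $x_j=n^{-1/2}t\cdot w_j(\mathbf Y_j)$, $\phi_j=Ee^{ix_j}$ and $\phi=\prod_j\phi_j$. Lemmas S.1 and S.2 give $|\phi|\le Ce^{-c|t|^2}$. By Cauchy–Schwarz,
$$E\big[(1+|Y|^2)\min(1,|Y|/\sqrt n)\big]\le CL_n^{1/2}.$$
We have $|\cos x-1+x^2/2|\le C\min(x^2,x^4)$, $|\sin x-x|\le C\min(x^2,|x|^3)$ and $|\phi_j-1|\le C|t|^2/n$. Summing $\log\phi_j$ therefore yields
$$\phi=\exp(-t^\top Vt/2+\alpha_1+i\alpha_2),\qquad|\alpha_1|\le C(1+|t|)^4L_n,\quad|\alpha_2|\le C(1+|t|)^4L_n^{1/2},$$
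with real $\alpha_1,\alpha_2$. Use $|e^x-e^y|\le|x-y|\max(e^x,e^y)$ and $1-\cos\alpha_2\le\alpha_2^2$ to get
$$|\operatorname{Re}\phi-e^{-t^\top Vt/2}|\le CL_ne^{-c|t|^2},\qquad|\operatorname{Im}\phi|\le CL_n^{1/2}e^{-c|t|^2}.$$

For the linear term, put $\tau_j=E[(u_j-Eu_j)(e^{ix_j}-1)]$. Then
$$E[(\hat\theta-\theta_0)e^{it\cdot Z}]=\frac\phi n\sum_j\frac{\tau_j}{\phi_j},\qquad|\operatorname{Re}\tau_j|\le C(1+|t|)^2L_n,\quad|\operatorname{Im}\tau_j|\le C(1+|t|)L_n^{1/2}.$$
So the real part of this expectation is at most $CL_ne^{-c|t|^2}$ in norm.

For the remainder, the event $\mathcal E^c$ is negligible by Lemma S.1. Expand
$$Q(\hat\theta)=Q(\tilde\theta)+n^{-1/2}\nabla Q(\tilde\theta)\cdot U+O(B_t|U|^2/n).$$
On $\mathcal E$, both $|\Phi(t,0)|$ and $|E[Ue^{it\cdot Z}\mid\mathcal F]|$ are at most $Ce^{-c|t|^2}$. Indeed, the second quantity is $n^{-1/2}$ times a sum of at most $n$ covariances of size $O(|t|/\sqrt n)$, each multiplied by all but one of the factors of $\Phi(t,0)$. Since $n^{-1/2}\Psi^{1/2}\le\Psi+1/n$, Lemma S.1 gives
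$$|E[Q(\hat\theta)e^{it\cdot Z}]|\le CB_t\big(L_ne^{-c|t|^2}+1/n\big).$$

Altogether, the frequencies $|t|\le\ell$ contribute at most $C(1+r)^4(L_n+n^{-4/5})$ to $|S-S_0|$.

*Step 3: a pointwise bound for $\ell<|t|\le n^{4/5}$.* Put $b_t(\theta)=2\pi r^2\chi(\theta)\sqrt{\det\Omega_\theta}\,a_0(rg_\theta(t))$. By (S5) and the symmetry $t\mapsto-t$, these frequencies contribute
$$\frac2{4\pi^2}\operatorname{Re}\int\hat\psi(\varepsilon t)\,EI(t)\,dt,\qquad I(t)=E\big[b_t(\hat\theta)e^{irg_{\hat\theta}(t)+it\cdot Z}\mid\mathcal F\big]. \tag{S8}$$
The $\theta$-derivatives of $b_t$ of order $m\ge0$ are bounded by $C_mr^{1/2}|t|^{-3/2}$.

Let $\zeta$ be a smooth cutoff on $\mathbb R^7$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. By Hoeffding's inequality, inserting $\zeta(U/\ell)$ in $I(t)$ causes a negligible error. We may therefore work on $\mathcal E\cap\{|\tilde\theta-\theta_0|\le5d/2\}$. Fix an outcome in this $\mathcal F$-measurable event, and define
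$$h(t)=rn^{-1/2}\nabla_\theta g_\theta(t)\big|_{\theta=\tilde\theta},\qquad\nu(t)=\|(t,h(t))\|.$$
The function $h$ is positively homogeneous of degree one, with Lipschitz constant at most $Cr/\sqrt n$. With $\theta_x=\tilde\theta+\ell x/\sqrt n$, let
$$\beta(x)=\zeta(x)\,b_t(\theta_x)\exp\{irg_{\theta_x}(t)-i\ell h(t)\cdot x\}.$$

On $|x|\le2$, the derivatives of the phase of each order $m\ge1$ are at most $C_mr|t|\ell^2/n\le C_m$. Consequently,
$$\beta(x)=\int\hat\beta(y)e^{iy\cdot x}dy,\qquad|\hat\beta(y)|\le C_mr^{1/2}|t|^{-3/2}(1+|y|)^{-m}\quad\text{for every }m.$$
Up to a negligible error,
$$I(t)=E\big[\beta(U/\ell)e^{ih(t)\cdot U+it\cdot Z}\mid\mathcal F\big]=\int\hat\beta(y)\,\Phi(t,h(t)+y/\ell)\,dy .$$
By Lemma S.2, $\nu(t)\le\|(t,h(t)+y/\ell)\|+C|y|$. The factor $\Phi$ is thus at most $C_m(1+|y|)^m(1+\nu(t))^{-m}$ in modulus. Hence, up to a negligible error,
$$|I(t)|\le C_m\,r^{1/2}|t|^{-3/2}(1+\nu(t))^{-m}\qquad\text{for every }m. \tag{S9}$$

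*Step 4: frequencies without resonance.* We have $\nu(t)\ge\|(t,0)\|-Cr|t|/\sqrt n$. By (S3), $\nu(t)\ge c\ell$ for $\ell<|t|\le c_0\sqrt n$, so this range is negligible.

A normal law in $\mathcal P_K$ has a density bounded below on the unit disc. This gives $\|(t,0)\|\ge c\min(|t|,\sqrt n)$ for all $t$. The whole range in (S8) is then negligible, which proves (iii).

*Step 5: the area of the resonant set.* For $c_0\sqrt n\le R\le n^{4/5}$ and $\lambda\ge1$, let
$$\mathcal R=\{t:|t|\le R,\ \nu(t)\le\lambda\}.$$
If $t,t'\in\mathcal R$ and $|t-t'|\le c_0\sqrt n$, then subadditivity and (S3) give
$$c|t-t'|\le\|(t-t',0)\|\le2\lambda+Crn^{-1/2}|t-t'|.$$
Hence $|t-t'|\le C\lambda$. So each disc of radius $\varrho=c_0\sqrt n/4$ meets $\mathcal R$ in a set of area at most $C\lambda^2$. Let $\mathcal A$ be the open $\varrho$-neighbourhood of $\mathcal R$. Integrating over the centres of the discs gives
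$$|\mathcal R|\le C\lambda^2|\mathcal A|/n. \tag{S10}$$

In case (i), use $|\mathcal A|\le CR^2$. Summing over dyadic $\lambda$ gives $\int_{|t|\le R}(1+\nu)^{-3}dt\le CR^2/n$. Also $|\hat\psi(\varepsilon t)|\le C/(1+\varepsilon|t|)$. By (S9), the dyadic shells $R/2<|t|\le R$ contribute at most
$$C\sum_R\frac{r^{1/2}R^{1/2}}{n(1+\varepsilon R)}\le\frac{Cr^{1/2}}{n\,\varepsilon^{1/2}}\le Cn^{-2/3}.$$
This proves (i).

In case (ii), put $H(t)=\xi\cdot\nabla_\theta g_\theta(t)|_{\theta=\tilde\theta}$. For orthonormal $e_1,e_2$ and $|y|\le1$,
$$\frac{d^2}{dy^2}g_\theta(e_1+ye_2)=\frac{\det\Omega_\theta}{g_\theta(e_1+ye_2)^3}\ge c.$$
By (S2) and smoothness in $\theta$, the function $H$ satisfies (S4) with a constant $\gamma$, provided $d$ was chosen small enough. It is also uniformly Lipschitz.

Let $a_1,\dots,a_4$ be points of $\mathcal A$ with $a_1+a_2=a_3+a_4$. Choose $t_i\in\mathcal R$ with $|t_i-a_i|<\varrho$, and put
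$$t=t_1+t_2-t_3-t_4,\qquad s=h(t_1)+h(t_2)-h(t_3)-h(t_4).$$
Then $|t|\le c_0\sqrt n$ and $|s|\le CrR/\sqrt n\le c_0\sqrt n$. Subadditivity gives $\|(t,s)\|\le4\lambda$, so (S3) yields $|s\cdot\xi|\le C\lambda$. Since $\xi\cdot h=rn^{-1/2}H$, we obtain
$$|H(a_1)+H(a_2)-H(a_3)-H(a_4)|\le C\lambda\sqrt n\,(1+1/r).$$
Lemma S.3 and (S10) now give
$$|\mathcal R|\le C\lambda^{5/2}R^{3/2}n^{-3/4}(1+1/r)^{1/2}(\log n)^{1/2}.$$
Apply (S9) with $m=3$ and sum over dyadic $\lambda$. Each shell contributes at most $C(1+r)^{1/2}n^{-3/4}(\log n)^{1/2}$. There are $O(\log n)$ shells, which proves (ii).

*Step 6: uniformity in $x$.* We have $F_\Gamma(1/n)\le C/n$. Take $r_0=C\log^{1/2}(e+1/\delta_n)$ in cases (i) and (ii), and $r_0=C\log^{1/2}n$ in case (iii). Then $1-F_\Gamma(r_0^2)$ is at most $\delta_n$ and $1/n$, respectively. Apply the bounds on $[n^{-1/2},r_0]$, and use monotonicity outside this interval. For normal laws, note that $L_n\le C/n$. ∎

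***Proof of Theorem 4.1.*** Let $\mathcal G=\{|\hat\theta-\theta_0|\le d\}$. Lemma S.1 gives $P(\mathcal G^c)\le CL_n$. On $\mathcal G$, the law $N(0,\hat\Gamma)$ lies in $\mathcal P_{K'}$ for a constant $K'$. Theorem 3.1(iii), applied conditionally on the data, gives
$$\sup_x|P(T^*\le x\mid\mathbf X)-F_{\hat\Gamma}(x)|\le Cn^{-7/9}\quad\text{on }\mathcal G. \tag{S11}$$

For the WTS, $F_{\hat\Gamma}=F_\Gamma$, and the bound on $ED_W$ follows from Theorem 3.1. For the other statistics, $F_\Gamma$ is the distribution function of the squared norm of a normal vector with covariance $\Omega^{-1/2}V\Omega^{-1/2}$. Comparing normal densities gives
$$\sup_x|F_{\hat\Gamma}(x)-F_\Gamma(x)|\le C(|\hat\theta-\theta_0|+1/n)\quad\text{on }\mathcal G.$$
By Lemma S.1, $E[|\hat\theta-\theta_0|1_{\mathcal G}]\le CL_n^{1/2}$. Since $\Delta_n+n^{-2/3}\le CL_n^{1/2}$, the bounds on $ED_A$ and $ED_M$ follow.

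For the level, let $q(\Gamma)=F_\Gamma^{-1}(1-\alpha)$. The function $F_\Gamma(x)$ is smooth in $(\Gamma,n_c/n,x)$ for $x>0$, has a positive $x$-derivative, and is unchanged when $\Gamma$ is rescaled. By the implicit function theorem, $\tilde\Omega=q\,\Omega$ is admissible. By (S11), $|c^*-q(\hat\Gamma)|\le Cn^{-7/9}$ on $\mathcal G$. With $\tilde T=Z^\top\tilde\Omega(\hat\Gamma)^{-1}Z$ we get
$$P(\tilde T\le1-Cn^{-7/9})-CL_n\le1-E\varphi^*\le P(\tilde T\le1+Cn^{-7/9})+CL_n. \tag{S12}$$
Apply Theorem 3.1 to $\tilde\Omega$. The corresponding Gaussian probabilities equal $1-\alpha+O(n^{-7/9})$, which proves the level bounds. For normal laws, the same argument gives $E\varphi^*=\alpha+O(n^{-7/9})$. ∎

***Proof of Theorem 4.2.*** Condition (C) holds because $P(Y=0)>0$. Take $K$ so large that $|Y|\le K$ and the law lies in $\mathcal P_K^+$. Then $\mathcal F$ is trivial, $\tilde\theta=\theta_0$ and $L_n=O(1/n)$.

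We use the proof of Theorem 3.1 for $\tilde\Omega$, with $\varepsilon=n^{-7/9}$. By (S6), (S7), (S12) and Step 2, it suffices to evaluate (S8) up to $o(n^{-3/4})$, along any sequence $r=1+O(n^{-7/9})$.

Write $t=\pi\sqrt n\,k+t'$ with $k\in\mathbb Z^2$ and $t'\in[-\pi\sqrt n/2,\pi\sqrt n/2)^2$. All $w_j(Y)$ lie in $2\mathbb Z^2$, so $e^{it\cdot Z}=e^{it'\cdot Z}$ and $\nu(t)=\|(t',h(t))\|$. The support of $(Y_1-Y_2,-Y_2)$ contains $0$ and generates $\mathbb Z^2$. By (S3) and compactness, $\|(t',0)\|\ge c|t'|$ on the whole square. As in Step 4, the term $k=0$ is negligible.

For $k\ne0$ we have $|h(t)|\le C|k|=o(\sqrt n)$, and $h(t)\cdot\xi\ge c|k|$ by (S2). If $|t'|\le c_0\sqrt n$, then (S3) gives $|k|\le C\nu(t)$, and hence $|t'|\le C(\nu(t)+|h(t)|)\le C\nu(t)$. Otherwise $\nu(t)\ge c\sqrt n$. In both cases $\nu(t)\ge c(|t'|+|k|)$. By (S9), up to a negligible error, $n^{3/4}|I(t)|$ is dominated by $C(1+|t'|+|k|)^{-5}$. This is integrable in $t'$ and summable in $k$.

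Now fix $k\ne0$ and $t'$. Put
$$\Omega_0=\tilde\Omega(\Gamma),\qquad\omega_k=\pi(k^\top\Omega_0k)^{1/2},\qquad z_k=\frac{\pi\Omega_0k}{\omega_k},\qquad s_k=\lim_n\nabla_\theta g_\theta(\pi k)\big|_{\theta=\theta_0}.$$
Taylor expansion and (S5) give
$$rg_{\hat\theta}(t)=\omega_k\sqrt n+z_k\cdot t'+s_k\cdot U+o_P(1),\qquad n^{3/4}b_t(\hat\theta)\xrightarrow{p}(2\pi\det\Omega_0)^{1/2}\omega_k^{-3/2}e^{-3\pi i/4}.$$
The second sequence is bounded, and $\hat\psi(\varepsilon t)\to1$.

Coordinates $1,2,6$ of $s_k$ vanish. So $s_k\cdot u_j$ is an even function, while $w_j$ is odd. By symmetry and the central limit theorem, $Z$ and $s_k\cdot U$ converge jointly to independent centred normal variables, with covariance $V$ and some variance $\varsigma_k^2$. Let $p_V$ be the $N(0,V)$ density. By dominated convergence, (S8) equals
$$n^{-3/4}\sum_{k\ne0}A_k\cos(\omega_k\sqrt n-3\pi/4)+o(n^{-3/4}),\qquad A_k=2(2\pi\det\Omega_0)^{1/2}\omega_k^{-3/2}p_V(z_k)e^{-\varsigma_k^2/2}.$$
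The domination also shows that $\sum A_k<\infty$. Passing to the rejection probability changes the sign and gives the stated expansion.

The function $\Xi(y)=\sum A_k\cos(\omega_ky+\pi/4)$ is uniformly almost periodic, has mean zero, and satisfies $\Xi(0)>0$. It therefore takes both signs, and each of its values is a limit point as $y\to\infty$. Since $\Xi$ is uniformly continuous and $\sqrt{n+2}-\sqrt n\to0$, the same is true along $y=\sqrt n$ with $n$ even.

For the WTS, $q$ is constant and $P(T_W>q)$ has the same expansion. Together with (S11), this gives the claim on $ED_W$. ∎

***Proof of Theorem 4.3.*** Fix $b>0$ and put $\pi_n=n^{-p/2}$. Let $Y_1$ be standard normal. Independently, let $Y_2$ be standard normal with probability $1-\pi_n$, and equal to $\pm b\sqrt n$ with probability $\pi_n/2$ each.

The $p$-th moments are bounded and $\Gamma\to I$. On any fixed disc, the law eventually equals $(1-\pi_n)N(0,I)$. For $N(0,I)$, the linear map in the proof of Proposition 2.1 is onto, even when restricted to functions supported in the unit disc. So these laws lie in one class $\mathcal P_K^+$ for large $n$.

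Exactly one outlier occurs among the complete pairs with probability $(1+o(1))n^{1-p/2}/2$. Two or more occur with probability $o(n^{1-p/2})$. Given no outlier, the observed data are normal, and the rejection probability is $\alpha+O(n^{-7/9})=\alpha+o(n^{1-p/2})$.

Given one outlier, $\hat\Gamma$ tends in probability to $\Gamma_b=\operatorname{diag}(1,1+2b^2)$, and $c^*$ tends to $q(\Gamma_b)$. The vector $Z$ converges in law to $N_0\pm2b\mathbf 1$, where $N_0\sim N(0,V(I))$ and $\mathbf 1=(1,1)^\top$. Also $V(\Gamma_b)=V(I)+4b^2\mathbf 1\mathbf 1^\top$. The conditional rejection probability therefore has a limit $\alpha_b$, and
$$E\varphi^*-\alpha=\tfrac12n^{1-p/2}(\alpha_b-\alpha+o(1)).$$

Now let $b\to\infty$. The limits of $T_A$ and $T_M$ tend to $1$ and $2$. Their critical values tend to $\chi^2_{1;0.95}>1$ and $2\chi^2_{1;0.95}$, so $\alpha_b\to0$ for these tests. The limit of $T_W$ tends in law to $1+\chi_1^2$, and
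$$P(1+\chi_1^2>\chi^2_{2;0.95})<0.05,$$
because $\chi^2_{2;0.95}-1>4.9>\chi^2_{1;0.95}$. Any sufficiently large $b$ thus gives $\alpha_b<\alpha$ for all three tests. ∎
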